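# Optimal convergence factors for least squares problems when a positive definite preconditioner violates a range condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be symmetric positive definite, and let $\kappa$ and $K^2$ bound the condition numbers of $C^{1/2}A$ and $C$. If $A$ has full row rank, AB-GMRES with $B=A^{\rm T}C$ solves $\min\|b-Ax\|_2$ with asymptotic convergence factor at most $(\kappa-1)/(\kappa+1)$. Otherwise this $B$ generally violates the condition $\mathcal R(B^{\rm T})=\mathcal R(A)$. We determine the best factor then attainable by any method, deterministic or randomized, that knows $C$ and uses one product with $A$ and one with $A^{\rm T}$ per step. The factor is taken in exact arithmetic and in the worst case over all dimensions. For every fixed positive bound on the row rank deficiency, unpreconditioned CGLS is optimal if $K^2\le2-\kappa^{-2}$. Above this threshold the optimal factor is $\sqrt{(\chi-1)/(\chi+1)}$, where $\chi^2=\kappa^2-(\kappa^2-1)/K^2$, and we give a new method that attains it. Thus, as $K\to\infty$, the loss of one unit of rank doubles the asymptotic number of steps per digit. For deterministic methods, the same factor is optimal for the minimum norm solution with $B=CA^{\rm T}$.

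**Key words.** least squares problems, rank deficiency, preconditioning, GMRES method, CGLS method, lower bounds, convergence factor

**AMS subject classifications.** 65F08, 65F10, 65F20, 68Q17

## 1. Introduction.

Let $A\in\mathbf R^{m\times n}$ have arbitrary shape and rank. We study the problem

$$\min_{x\in\mathbf R^n}\|b-Ax\| \tag{1.1}$$

and its minimum norm solution $A^\dagger b$. Norms are Euclidean or spectral unless marked otherwise, and $\operatorname{cond}A=\|A\|\|A^\dagger\|$. We write

$$\rho(t)=\frac{t-1}{t+1}.$$

The iterates of CGLS, started from zero, lie in $\mathcal R(A^{\rm T})$ and satisfy [1]

$$\|AA^\dagger b-Ax_k\|\le2\rho(\operatorname{cond}A)^k\|b\|. \tag{1.2}$$

Hayami, Yin, and Ito [4] precondition (1.1) with a matrix $B\in\mathbf R^{n\times m}$ and apply GMRES to $AB$ or $BA$. They prove that both methods solve (1.1) without breakdown if

$$\mathcal R(B^{\rm T})=\mathcal R(A),\qquad\mathcal R(B)=\mathcal R(A^{\rm T}). \tag{1.3}$$

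When $\operatorname{rank}A=m$ and $B=A^{\rm T}C$ with $C$ symmetric positive definite, their Theorem 4.8 shows that AB-GMRES, started from zero, satisfies

$$\|b-Ax_k\|\le2\sqrt{\operatorname{cond}C}\;\rho\bigl(\operatorname{cond}(C^{1/2}A)\bigr)^k\|b\|. \tag{1.4}$$

If $\operatorname{rank}A<m$, then $B=A^{\rm T}C$ generally violates the first condition in (1.3). If $\operatorname{rank}A<n$, then $B=CA^{\rm T}$ generally violates the second. The rank-deficient experiments in [4] use $C=I$. We ask whether some other way of using $C$ could retain the factor in (1.4) without the rank assumption.

The failure of the usual methods is well understood. Morikuni and Hayami [8] sharpened the conditions on $B$. Meng, Saunders, and Mahoney [7] gave range conditions under which preconditioning preserves $A^\dagger b$. Jiao and Chen [5] and Liu, Milzarek, and Roosta [6] discuss how a positive definite preconditioner changes the solution of an inconsistent system. These results concern particular methods or transformations.

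For general methods without a preconditioner, Nemirovsky and Yudin [9] proved deterministic lower bounds. Dereziński, Epperly, and Meyer [3] showed that randomized methods need $\Omega(\operatorname{cond}A\cdot\log(1/\epsilon))$ products for a nonsingular system; see also Shamir [12]. For minimization under affine constraints, Salim et al. [11] determined the complexity of linear-span methods up to a constant. It involves the product of the condition numbers of the objective and the constraints.

In this paper we find the exact optimal convergence factor. It takes three values, according to whether the rank deficiency is zero, bounded, or unrestricted. The main result is the middle case, which to our knowledge is new. There the factor in (1.4) is unattainable by any method, already for deficiency one. The extra cost per digit is less than a factor of two, so bounds that hold only up to constants cannot detect it.

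Section 2 defines the problems and methods and states the results. Section 3 proves the lower bounds, and section 4 constructs a method that attains them. Section 5 compares the factors, and section 6 gives conclusions. Exact arithmetic is assumed throughout.

## 2. The problems and the methods.

Fix $\kappa>1$, $K>1$, and $d\in\{0,1,2,\dots,\infty\}$. Let $\mathcal F$ be the set of pairs $(A,C)$, of any dimensions, with the following properties:

- $C\in\mathbf R^{m\times m}$ is symmetric with eigenvalues in $[1,K^2]$;
- the nonzero singular values of $C^{1/2}A$ lie in $[1,\kappa]$;
- $m-\operatorname{rank}A\le d$.

The left endpoints are only normalizations. The nonzero singular values of $A$ lie in $[1/K,\kappa]$, so $\operatorname{cond}A\le\kappa K$.

A *$k$-step method* is given $b$, $C$, the dimensions, and the parameters. It may request at most $k$ products with $A$ and at most $k$ with $A^{\rm T}$, and then returns $x_k$. The requested vectors and the output may be arbitrary measurable functions of everything seen so far and of random numbers. All other computation is free. Define

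$$E_k=\inf_{k\text{-step methods}}\ \sup_{(A,C)\in\mathcal F,\ \|b\|=1}\mathbb E\,\|AA^\dagger b-Ax_k\|.$$

The norm here is that of the $\mathcal R(A)$-component of the residual. Put

$$\rho_*=\sqrt{\rho(\chi)},\qquad
\chi=\begin{cases}\chi_1:=\dfrac12\Bigl(\kappa K+\dfrac1{\kappa K}\Bigr),&K^2\le2-\kappa^{-2},\\[2mm]
\chi_2:=\sqrt{\kappa^2-(\kappa^2-1)/K^2},&K^2>2-\kappa^{-2}.\end{cases} \tag{2.1}$$

Direct calculation gives

$$\rho(\chi_1)=\rho(\kappa K)^2,\qquad\chi_1^2-\chi_2^2=\frac{\kappa^2}{4K^2}\bigl(K^2-2+\kappa^{-2}\bigr)^2. \tag{2.2}$$

Hence $\rho_*$ is continuous in $(\kappa,K)$. It equals $\rho(\kappa K)$ in the first case of (2.1) and is strictly smaller in the second.

**THEOREM 2.1.** *For all $\kappa>1$ and $K>1$,*

$$\lim_{k\to\infty}E_k^{1/k}=\begin{cases}\rho(\kappa),&d=0,\\ \rho_*,&1\le d<\infty,\\ \rho(\kappa K),&d=\infty.\end{cases}$$

*Each factor is attained by a deterministic method. The lower bounds hold even if $C$ is diagonal with entries in $\{1,K^2\}$.*

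For the second range condition, let $B=CA^{\rm T}$ with $(A^{\rm T},C)\in\mathcal F$. Then $d$ bounds $n-\operatorname{rank}A$, and the difficulty is to find the solution of minimum norm. Define

$$E_k'=\inf_{\text{deterministic }k\text{-step methods}}\ \sup_{(A^{\rm T},C)\in\mathcal F,\ \|b\|=1}\|A^\dagger b-x_k\|.$$

**THEOREM 2.2.** *For $\kappa>1$, $K>1$, and $1\le d<\infty$, we have $\lim_{k\to\infty}(E_k')^{1/k}=\rho_*$.*

## 3. Lower bounds.

### 3.1. Reduction to linear recurrences.

Call $h_1,\dots,h_k$ *admissible* for $(A,C,b)$ if there are real polynomials $p_{jl}$ such that

$$h_j=AA^{\rm T}\Bigl(p_{j0}(C)b+\sum_{1\le l<j}p_{jl}(C)h_l\Bigr).$$

We first show that it suffices to consider such sequences. Hiding a problem by rotations goes back to [9], and Chewi et al. [2] used random rotations to reduce adaptive methods to block Krylov methods. Here we must also preserve $C$ and the rank deficiency.

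**LEMMA 3.1.** *Let $(A,C)\in\mathcal F$ with $A$ square, and let $\|b\|=1$. Suppose that $AA^\dagger b$ has distance at least $\epsilon$ from the span of every admissible sequence of length $k$. Then $E_k\ge\epsilon$.*

*Proof.* We pad the problem with nonsingular blocks, rotate it, and then estimate the error.

*Padding.* Let $\mathcal P$ be the finite-dimensional space of polynomials of degree at most $(2k+2)m$ in three noncommuting variables. For $\pi\in\mathcal P$, write $\pi(X)=\pi(X,X^{\rm T},C)$, with $C$ repeated blockwise when $X$ is a direct sum.

The matrices $X\in\mathbf R^{m\times m}$ for which all singular values of $C^{1/2}X$ lie in $(1,\kappa)$ form a nonempty open set. If $\pi$ vanishes on this set, it vanishes at $A$. Since $\mathcal P$ is finite-dimensional, finitely many such $X$ suffice for this implication. Let $A_*$ be their direct sum. Then, for some constant $\beta$,

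$$\|\pi(A)\|_F\le\beta\|\pi(A_*)\|_F\qquad(\pi\in\mathcal P). \tag{3.1}$$

Let $\hat A$ be the direct sum of $A$ and $N$ copies of $A_*$. Let $\hat C=C\oplus\dots\oplus C$ and $\hat b=b\oplus0$.

*Rotation.* Draw $U$ uniformly from the orthogonal matrices commuting with $\hat C$. Independently, draw $W$ uniformly from all orthogonal matrices. Then $(U\hat AW^{\rm T},\hat C)\in\mathcal F$. Run any $k$-step method on this pair with right-hand side $U\hat b$. Treat its output as one more vector submitted for multiplication by the matrix.

We reveal $W$ gradually on a subspace $\mathcal X$, and $U$ on a $\hat C$-invariant subspace $\mathcal Y$. Initially $\mathcal X=\{0\}$, and $\mathcal Y$ is the invariant subspace generated by $\hat b$. Given what has been revealed, the remaining parts of $W$ and $U$ are uniformly distributed.

Suppose the $i$th submitted vector $v$ is to be multiplied by the matrix. Then $W^{\rm T}v$ is a known vector in $\mathcal X$ plus a known multiple of a uniform unit vector in $\mathcal X^\perp$. Generate this unit vector by normalizing the projection onto $\mathcal X^\perp$ of a fresh standard Gaussian vector $g_i$. Add $W^{\rm T}v$ to $\mathcal X$. Add the invariant subspace generated by $\hat AW^{\rm T}v$ to $\mathcal Y$, and reveal $U$ there. This determines the answer. Products with the transpose are handled in the same way, separately in each eigenspace of $\hat C$.

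In the unrotated coordinates, therefore, the following holds.

- Each vector multiplied by $\hat A$ is a linear combination of the $g_i$ and earlier results of products with $\hat A^{\rm T}$.
- Each vector multiplied by $\hat A^{\rm T}$ is a combination of $\hat b$, the $g_i$, and earlier results of products with $\hat A$. Its coefficients are polynomials in $\hat C$ of degree less than $m$.

*The error.* Fix a realization and freeze all these coefficients. By linearity,

$$\hat AW^{\rm T}x_k=(u\oplus0)+\sum_{i=1}^{2k+1}\pi_i(\hat A)g_i,\qquad\pi_i\in\mathcal P. \tag{3.2}$$

The vector $u$ is obtained by setting every $g_i$ to zero, so it lies in the span of an admissible sequence of length $k$.

Let $\Pi=[\pi_1(A_*),\dots,\pi_{2k+1}(A_*)]$. Let the $j$th column of $\Gamma$ stack the parts of the $g_i$ in the $j$th copy of $A_*$, and let $g^0$ stack their parts in the first block. The padding part of (3.2) has norm

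$$t=\|\Pi\Gamma\|_F\ge\lambda_{\min}(\Gamma\Gamma^{\rm T})^{1/2}\|\Pi\|_F.$$

By (3.1), the first block of the sum in (3.2) has norm at most $\eta t$, where $\eta=\beta\|g^0\|\lambda_{\min}(\Gamma\Gamma^{\rm T})^{-1/2}$. The squared error is therefore at least

$$\max(\epsilon-\eta t,0)^2+t^2\ge\frac{\epsilon^2}{1+\eta^2}.$$

The Gaussian matrix $\Gamma$ has a fixed number of rows and $N$ columns, so $\eta\to0$ in probability as $N\to\infty$. Taking expectations proves the lemma. ∎

We also need a standard form of the Chebyshev bound.

**LEMMA 3.2.** *Let $0<\alpha<\beta$ and $k\ge1$. There are points $t_0,\dots,t_k\in[\alpha,\beta]$ and positive weights $\omega_i$ with sum $1$ such that*

$$\sum_i\omega_i|p(t_i)|\ge\rho\bigl(\sqrt{\beta/\alpha}\bigr)^k|p(0)|$$

*for every polynomial $p$ of degree at most $k$.*

*Proof.* Take the extreme points of the Chebyshev polynomial $T_k$ shifted to $[\alpha,\beta]$, with Lagrange basis $\ell_i$. The values $\ell_i(0)$ alternate in sign. Hence

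$$\sum_i|\ell_i(0)|=T_k\Bigl(\frac{\beta+\alpha}{\beta-\alpha}\Bigr)\le\rho\bigl(\sqrt{\beta/\alpha}\bigr)^{-k}.$$

Choose $\omega_i$ proportional to $|\ell_i(0)|$ and use $p(0)=\sum_i\ell_i(0)p(t_i)$. ∎

### 3.2. A family of $2\times2$ matrices.

Since $AA^{\rm T}$ and $C$ need not commute, the error is not described by a scalar residual polynomial. We use the determinant of a $2\times2$ residual matrix instead.

**LEMMA 3.3.** *Fix scalars $\alpha_j$ and diagonal $2\times2$ matrices $D_{jl}$. For a complex symmetric $2\times2$ matrix $X$, define*

$$Y_j=\alpha_jI+X\sum_{1\le l<j}D_{jl}Y_l,\qquad j=1,\dots,k+1. \tag{3.3}$$

*Then $\det Y_{k+1}$ is a polynomial of total degree at most $k$ in $X_{11}$, $X_{22}$, and $\det X$.*

*Proof.* Stack $I,Y_1,\dots,Y_j$ into a matrix $\mathbf Y_j$ with two columns. The matrix $\mathbf Y_1$ is constant. For $j\ge2$, we have $\mathbf Y_j=S_j(I\oplus X)S_j'\mathbf Y_{j-1}$ with constant matrices $S_j,S_j'$.

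Up to sign, each $2\times2$ minor of $I\oplus X$ is $0$, $1$, an entry of $X$, or $\det X$. By the Cauchy–Binet formula and induction, every $2\times2$ minor of $\mathbf Y_{k+1}$ is a polynomial of degree at most $k$ in $X_{11},X_{22},X_{12},\det X$.

Conjugating $X$ by $\operatorname{diag}(1,-1)$ changes the sign of $X_{12}$ and conjugates every $Y_j$. It thus leaves $\det Y_{k+1}$ unchanged. Averaging over the two signs removes the odd powers of $X_{12}$. Now substitute $X_{12}^2=X_{11}X_{22}-\det X$, which does not raise the degree. ∎

Let $\Omega=\operatorname{diag}(K^2,1)$.

**LEMMA 3.4.** *There are complex symmetric $2\times2$ matrices $X(t)$, $t\in\mathbf R$, such that*

1. *$X_{11}$, $X_{22}$, and $\det X$ are affine in $t$;*
2. *$X(0)^2=0$;*
3. *for $\chi^{-2}\le t\le1$, the matrix $X(t)$ is real and the eigenvalues of $\Omega^{1/2}X(t)\Omega^{1/2}$ lie in $[1,\kappa^2]$.*

*Proof.* Put $\tau=\chi^{-2}$. In the two cases of (2.1), respectively, set

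$$(a_1,a_2)=\frac{2\kappa^2}{1+\kappa^2K^2}(K^2,1),\qquad(a_1,a_2)=(\tau\kappa^2,1).$$

In both cases, substitution gives

$$a_1a_2=\tau\kappa^2,\qquad K^{-2}a_1+a_2=\tau(K^{-2}+\kappa^2). \tag{3.4}$$

Moreover, $1\le a_2\le a_1\le\kappa^2$. In the second case this follows from $1<\chi<\kappa$. In the first, $a_2\ge1$ is exactly the condition $K^2\le2-\kappa^{-2}$. That condition implies $K\le\kappa$, so $K^{-2}+\kappa^2\ge2$, which is equivalent to $a_1\le\kappa^2$.

Define a symmetric matrix $G(t)$ as follows. Its diagonal is affine in $t$, equal to $(a_1,a_2)$ at $\tau$ and to $(1,\kappa^2)$ at $1$. Its off-diagonal entry is a square root of

$$G_{11}(t)G_{22}(t)-\kappa^2t.$$

This quadratic vanishes at $\tau$ and $1$. It is concave, because $G_{11}$ is nonincreasing and $G_{22}$ is nondecreasing. Hence $G(t)$ is real on $[\tau,1]$.

Since $\det G(t)=\kappa^2t$, the diagonal entries and determinants of $G-I$ and $\kappa^2I-G$ are affine in $t$. They are nonnegative at both endpoints. Thus both matrices are positive semidefinite on $[\tau,1]$.

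Let $X=\Omega^{-1/2}G\Omega^{-1/2}$. By (3.4), $\operatorname{tr}X(t)=t(K^{-2}+\kappa^2)$. The trace and determinant of $X(0)$ both vanish, so $X(0)^2=0$. ∎

These lemmas give the inequality behind both main theorems.

**LEMMA 3.5.** *For each $k\ge1$ there are a symmetric matrix $H_0$, a diagonal matrix $C_0$ with entries in $\{1,K^2\}$, and a vector $f$ with $\|f\|^2=2$, having the following properties. The eigenvalues of $C_0^{1/2}H_0C_0^{1/2}$ lie in $[1,\kappa^2]$, and every real sequence*

$$h_j=\alpha_jf+H_0\sum_{1\le l<j}p_{jl}(C_0)h_l,\qquad j=1,\dots,k, \tag{3.5}$$

*satisfies*

$$\operatorname{dist}\bigl(H_0^{-1}f,\ \operatorname{span}\{h_1,\dots,h_k\}\bigr)\ge\kappa^{-2}\rho_*^k.$$

*Proof.* Apply Lemma 3.2 on $[\chi^{-2},1]$ and write $X_i=X(t_i)$. With $e_1,e_2$ the unit vectors of $\mathbf R^2$, set

$$H_0=\bigoplus_i(X_i\oplus X_i),\qquad C_0=\bigoplus_i(\Omega\oplus\Omega),\qquad f=\bigoplus_i\sqrt{\omega_i}\,(e_1\oplus e_2).$$

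The two parts of $h_j$ belonging to $i$ are the columns of $\sqrt{\omega_i}\,Y_j(X_i)$, where $Y_j$ is given by (3.3) with $D_{jl}=p_{jl}(\Omega)$.

For any real $\beta_1,\dots,\beta_k$, the matrix $Y_{k+1}=I-X\sum_j\beta_jY_j$ also has the form (3.3). By Lemmas 3.3 and 3.4, $p(t)=\det Y_{k+1}(X(t))$ is a polynomial of degree at most $k$. At $t=0$ we have $XY_j=\alpha_jX$. So $Y_{k+1}$ is the identity minus a nilpotent matrix there, and $p(0)=1$.

Using $\|X_i\|\le\kappa^2$ and $\|Y\|_F^2\ge2|\det Y|$, we obtain

$$\Bigl\|H_0^{-1}f-\sum_j\beta_jh_j\Bigr\|^2=\sum_i\omega_i\|X_i^{-1}Y_{k+1}(X_i)\|_F^2\ge2\kappa^{-4}\sum_i\omega_i|p(t_i)|\ge2\kappa^{-4}\rho(\chi)^k.$$

Since $\rho(\chi)=\rho_*^2$, the lemma follows. ∎

Note that $\|H_0\|\le\kappa^2$ and $\|H_0^{-1}\|\le K^2$.

### 3.3. Least squares solutions.

**THEOREM 3.6.** *If $d\ge1$, then $\liminf E_k^{1/k}\ge\rho_*$.*

*Proof.* Fix $\kappa'\in(1,\kappa)$, and let $\rho_*'$ be the value of (2.1) for $(\kappa',K)$. Take $H_0,C_0,f$ from Lemma 3.5 for these parameters. Choose $\gamma>0$ with $2\gamma^2K^2=\kappa^2-\kappa'^2$, and set

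$$A=\begin{bmatrix}0&\gamma f^{\rm T}H_0^{-1/2}\\0&H_0^{1/2}\end{bmatrix},\qquad C=\begin{bmatrix}1&0\\0&C_0\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix}.$$

The nonzero eigenvalues of $A^{\rm T}CA$ are those of

$$H_0^{1/2}C_0H_0^{1/2}+\gamma^2H_0^{-1/2}ff^{\rm T}H_0^{-1/2},$$

and they lie in $[1,\kappa^2]$. The rank deficiency is one, so $(A,C)\in\mathcal F$.

The null space of $A^{\rm T}$ is spanned by $1\oplus(-\gamma H_0^{-1}f)$. Hence the lower block of $AA^\dagger b$ is $\zeta H_0^{-1}f$, where

$$\zeta=\frac{\gamma}{1+\gamma^2\|H_0^{-1}f\|^2}\ge\frac\gamma{1+2\gamma^2K^4}.$$

The lower block row of $AA^{\rm T}$ is $[\gamma f,\ H_0]$. The lower blocks of any admissible sequence therefore satisfy (3.5). Lemmas 3.1 and 3.5 give

$$E_k\ge\frac{\gamma\kappa^{-2}}{1+2\gamma^2K^4}(\rho_*')^k.$$

Take $k$th roots, let $k\to\infty$, and then let $\kappa'\to\kappa$. ∎

The two extreme values of $d$ need only scalar polynomials. The first of them is the classical Chebyshev example.

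**THEOREM 3.7.** *For every $d$, we have $E_k\ge\rho(\kappa)^k$. If $d=\infty$, then $E_k\ge(\kappa K)^{-2}\rho(\kappa K)^{k+1}$.*

*Proof.* For the first claim, apply Lemma 3.2 on $[1,\kappa^2]$. Take $C=I$, $A=\operatorname{diag}(\sqrt{t_i})$, and $b_i=\sqrt{\omega_i}$. Any combination of an admissible sequence has error components $\sqrt{\omega_i}\,p(t_i)$, with $\deg p\le k$ and $p(0)=1$. The Cauchy–Schwarz inequality and Lemma 3.1 give the claim.

For the second, let $t\in[K^{-2},\kappa^2]$ and write $t=(1-s)K^{-2}+s\kappa^2$. Put

$$a(t)=\bigl(\sqrt{1-s}/K,\ \kappa\sqrt s\bigr)^{\rm T}.$$

Then $\|a\|^2=t$ and $a^{\rm T}\Omega a\in[1,\kappa^2]$. Apply Lemma 3.2 on this interval with degree $k+1$. Form direct sums of the blocks $[a(t_i),0]$ for $A$, $\Omega$ for $C$, and $\sqrt{\omega_i}\,e_1$ for $b$.

For diagonal $D$, the quantity $a^{\rm T}Da$ is affine in $t$. By induction, any combination of an admissible sequence has blocks $\sqrt{\omega_i}\,q(t)a_1a$, evaluated at $t_i$, with $\deg q<k$. The blocks of $AA^\dagger b$ are $\sqrt{\omega_i}\,a_1a/t$.

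Thus the first error component in block $i$ is $\sqrt{\omega_i}\,p(t_i)/t_i$, where

$$p(t)=\frac{\kappa^2-t}{\kappa^2K^2-1}\bigl(1-tq(t)\bigr).$$

Since $\deg p\le k+1$ and $p(0)\ge K^{-2}$, Lemmas 3.2 and 3.1 finish the proof. ∎

### 3.4. Minimum norm solutions.

Here we construct two problems that a given method cannot distinguish. Both have full row rank and $n=m+1$.

**THEOREM 3.8.** *If $d\ge1$, then $\liminf(E_k')^{1/k}\ge\rho_*$.*

*Proof.* Fix $\kappa'$ and $\rho_*'$ as in Theorem 3.6. Take $H_0,C_0,f$ from Lemma 3.5 for $\kappa'$ and length $k+1$. Set

$$\hat A=\bigl[\,H_0^{1/2}\oplus(\Omega^{-1/2})^{\oplus N},\ 0\,\bigr],\qquad\hat C=C_0\oplus\Omega^{\oplus N}\oplus1,\qquad\hat b=H_0^{-1/2}f\oplus0,$$

where the zero in $\hat A$ is a single column.

Run a deterministic $k$-step method on $(U\hat AW^{\rm T},\hat C,U\hat b)$. Construct the orthogonal matrices gradually as in Lemma 3.1, now with $W$ commuting with $\hat C$. Whenever a submitted vector requires a new unit vector in the unrotated coordinates, choose it within the $N$ padding blocks. This is possible for large $N$, since the revealed subspaces have dimension $O(k)$. At the end, complete $U$ and $W$.

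Work in the unrotated coordinates. Every vector multiplied by $\hat A$ has last coordinate zero. Denote their first blocks by $v_1,\dots,v_k$. By induction, $v_j$ lies in the $C_0$-invariant subspace generated by $f,H_0v_1,\dots,H_0v_{j-1}$. So the sequence $f,H_0v_1,\dots,H_0v_k$ has the form (3.5). Let $\mathcal S$ be its span.

The first block of every vector multiplied by $\hat A^{\rm T}$ lies in $H_0^{-1/2}\mathcal S$. By Lemma 3.5, the distance from $H_0^{-3/2}f$ to this subspace is at least $\delta=\kappa^{-3}(\rho_*')^{k+1}$. Choose a unit vector $u\perp H_0^{-1/2}\mathcal S$ with $u^{\rm T}H_0^{-3/2}f\ge\delta$.

Let $\gamma=(\kappa^2-\kappa'^2)^{1/2}$, and replace the zero column of $\hat A$ by $\pm\gamma u\oplus0$. The resulting matrices $\hat A_\pm$ give the same answers to all requests, so the method returns the same vector for both. Also,

$$\hat A_\pm\hat C\hat A_\pm^{\rm T}=\bigl(H_0^{1/2}C_0H_0^{1/2}+\gamma^2uu^{\rm T}\bigr)\oplus I$$

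has eigenvalues in $[1,\kappa^2]$. Both problems therefore belong to the class.

The last coordinates of their minimum norm solutions are

$$\pm\gamma u^{\rm T}(H_0+\gamma^2uu^{\rm T})^{-1}H_0^{-1/2}f=\pm\frac{\gamma\,u^{\rm T}H_0^{-3/2}f}{1+\gamma^2u^{\rm T}H_0^{-1}u}.$$

For one sign, the error is at least $\gamma\delta/(1+\gamma^2K^2)$. To normalize the right-hand side, run the same argument with $\hat b/\|\hat b\|$; this divides the bound by $\|\hat b\|\le\sqrt2K$. Take $k$th roots, let $k\to\infty$, and then let $\kappa'\to\kappa$. ∎

## 4. A method with the optimal factor.

For $d=0$, the upper bound is (1.4). For $d=\infty$ or $K^2\le2-\kappa^{-2}$, it is (1.2). The latter also covers minimum norm solutions, since CGLS satisfies $\|A^\dagger b-x_k\|\le K\|AA^\dagger b-Ax_k\|$. In this section we therefore assume

$$d<\infty,\qquad K^2>2-\kappa^{-2}.$$

### 4.1. The method.

We design a recurrence through its generating function, using interpolation by functions with positive real part. Related interpolation ideas were used for the heavy-ball method by Wu et al. [13], and for constrained optimization by Ozaslan, Georgiou, and Jovanović [10]. The requirement particular to our problem is that a derivative be proportional to $C$. This makes the limit solve (1.1) instead of a weighted problem.

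For $-1\le s\le1$, let

$$F_s(z)=\frac{1+2sz+z^2}{1-z^2}=\frac{1+s}2\,\frac{1+z}{1-z}+\frac{1-s}2\,\frac{1-z}{1+z}.$$

Both $F_s$ and $1/F_s$ are analytic with positive real part for $|z|<1$. Since $\chi=(1+\rho_*^2)/(1-\rho_*^2)$, we have

$$F_s(0)=1,\qquad F_s(\rho_*)=\chi+s\sqrt{\chi^2-1},\qquad zF_s'=F_0F_s-1. \tag{4.1}$$

Set

$$s_1=-\frac{\chi(1-\kappa^{-2})}{\sqrt{\chi^2-1}},\qquad s_2=-\frac{\sqrt{\chi^2-1}}\chi.$$

Clearly $|s_2|<1$. Because $\chi^2-1=(\kappa^2-1)(1-K^{-2})$, the inequality $s_1^2\le1$ is equivalent to $K^2\ge2-\kappa^{-2}$. This is where the threshold enters the construction.

With $\Lambda=(C-I)/(K^2-1)$, define

$$V=F_0\Lambda+\frac1{F_{s_2}}(I-\Lambda),\qquad P=V-F_{s_1}I,\qquad Q=\kappa^2F_{s_1}I-V.$$

These matrix functions commute with $C$. By (4.1), $F_{s_1}(\rho_*)=\chi/\kappa^2$ and $F_{s_2}(\rho_*)=1/\chi$. Hence $V(\rho_*)=\chi I$ and $F_{s_2}'(\rho_*)=0$. Further,

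$$\rho_*V'(\rho_*)=\frac{\kappa^2-1}{K^2}(C-I),\qquad\rho_*\kappa^2F_{s_1}'(\rho_*)=-\frac{\kappa^2-1}{K^2}.$$

It follows that $P(\rho_*)=\chi(1-\kappa^{-2})I$, that $Q(\rho_*)=0$, and that

$$Q(z)P(z)^{-1}=\nu(\rho_*-z)C+O(|z-\rho_*|^2),\qquad\nu=\frac{\kappa^2}{\rho_*\chi K^2}. \tag{4.2}$$

Multiplying $P$ and $Q$ by $(1-z^2)(1+2s_2z+z^2)$ gives polynomials $\sum_{i=0}^4P_iz^i$ and $\sum_{i=0}^4Q_iz^i$. Their coefficients are real and affine in $C$, with $P_0=0$ and $Q_0=(\kappa^2-1)I$.

**Method 4.1.** For a least squares solution, take $H=AA^{\rm T}$ and $c=b$. For the minimum norm solution, take $H=A^{\rm T}A$ and $c=A^{\rm T}b$.

1. Set $y_0=c/(\kappa^2-1)$, and $y_j=0$ for $j<0$.
2. For $j=1,\dots,k$, compute
$$v_j=C\sum_{i=1}^4P_iy_{j-i},\qquad h_j=Hv_j,\qquad y_j=-\frac1{\kappa^2-1}\Bigl(h_j+\sum_{i=1}^4Q_iy_{j-i}\Bigr).$$
3. In the first case, let $x_k$ minimize $\|b-Ax\|$ over $\operatorname{span}\{A^{\rm T}v_j\}$. In the second, let $x_k$ be the orthogonal projection of $A^\dagger b=H^\dagger c$ onto $\operatorname{span}\{h_j\}$.

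The last projection is computable because $h_j^{\rm T}H^\dagger c=v_j^{\rm T}c$. Step 3 needs no further products with $A$ or $A^{\rm T}$.

### 4.2. Convergence analysis.

Fix $R\in(\rho_*,1)$. A bound is called *uniform* if it depends only on $\kappa,K,d,R$.

**LEMMA 4.1.** *Let $G_1$ be real symmetric with eigenvalues in $[1,\kappa^2]$. Then $L_1(z)=G_1P(z)+Q(z)$ is nonsingular for $|z|<1$, and its inverse is uniformly bounded for $|z|\le R$.*

*Proof.* Write $\varphi=F_{s_1}(z)$ and $S=(G_1-I)/(\kappa^2-1)$. The eigenvalues of $S$ lie in $[0,1]$, and $L_1=(\kappa^2-1)(\varphi I+SP)$.

For a complex vector $y$, put $h=(\varphi I+SP)y$. Then $h-\varphi y=SPy$ and $Vy-h=(I-S)Py$. Therefore

$$(h-\varphi y)^*(Vy-h)=(Py)^*S(I-S)Py\ge0.$$

Multiply by $\varphi$ and take real parts. Since $\operatorname{Re}\varphi>0$, we obtain

$$\operatorname{Re}(y^*Vy)\le\bigl(1+\|V\|/|\varphi|\bigr)\|h\|\|y\|.$$

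The eigenvalues of $\Lambda$ lie in $[0,1]$. Hence the left side is at least $\min\{\operatorname{Re}F_0,\operatorname{Re}(1/F_{s_2})\}\|y\|^2$, which proves nonsingularity. On $|z|\le R$, this minimum and $|\varphi|$ have uniform positive lower bounds, and $\|V\|$ has a uniform upper bound. ∎

**THEOREM 4.2.** *Let $C$ be symmetric with eigenvalues in $[1,K^2]$. Let $H$ be symmetric with nullity at most $d$, and let the nonzero eigenvalues of $G=C^{1/2}HC^{1/2}$ lie in $[1,\kappa^2]$. For each $\rho_1\in(\rho_*,1)$ there is a constant $M=M(\kappa,K,d,\rho_1)$ such that the vectors of Method 4.1 satisfy*

$$\operatorname{dist}\bigl(HH^\dagger c,\ \operatorname{span}\{h_1,\dots,h_k\}\bigr)\le M\rho_1^k\|c\|.$$

*If $c\in\mathcal R(H)$, the same bound holds with $H^\dagger c$ in place of $HH^\dagger c$.*

*Proof.* Choose $R$ with $\rho_*/\rho_1<R<1$, and put $L=GP+Q$. Comparing coefficients in step 2 shows that, near zero,

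$$v(z):=\sum_{j\ge1}v_jz^j=CP(HCP+Q)^{-1}c=C^{1/2}PL^{-1}C^{1/2}c. \tag{4.3}$$

This formula extends $v$ to a rational function.

*The value at $\rho_*$.* Put $\varepsilon=\nu(\rho_*-z)$. By (4.2),

$$v(z)=\bigl(H+\varepsilon I+O(\varepsilon^2)\bigr)^{-1}c.$$

Since $\|(H+\varepsilon I)^{-1}\|=O(|\varepsilon|^{-1})$, the inverse above can be written both as $(H+\varepsilon I)^{-1}(I+O(\varepsilon))$ and as $(I+O(\varepsilon))(H+\varepsilon I)^{-1}$.

The first form shows that $Hv$ has a removable singularity at $\rho_*$, with value $HH^\dagger c$. If $c\in\mathcal R(H)$, the second form shows that $v\to H^\dagger c$. In that case, differentiating $Hv=c-(\varepsilon I+O(\varepsilon^2))v$ gives

$$(Hv)'(\rho_*)=\nu H^\dagger c. \tag{4.4}$$

*The other poles.* Let the $d_0\le d$ columns of $Z$ be an orthonormal basis of $\mathcal N(G)$. Lemma 4.1 applies to $G_1=G+ZZ^{\rm T}$, and $L=L_1-ZZ^{\rm T}P$. Define

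$$T=I-Z^{\rm T}PL_1^{-1}Z,\qquad\Delta=\det T,$$

with $\Delta=1$ if $d_0=0$. The Woodbury formula gives

$$\Delta L^{-1}=\Delta L_1^{-1}+L_1^{-1}Z\operatorname{adj}(T)Z^{\rm T}PL_1^{-1}.$$

Thus $\Delta$ and $\Delta L^{-1}$ are analytic in the unit disk and uniformly bounded on $|z|\le R$.

Near $\rho_*$, we have $PL_1^{-1}=(G_1+QP^{-1})^{-1}$. Using $G_1Z=Z$ and (4.2), we find $T=\varepsilon Z^{\rm T}CZ+O(\varepsilon^2)$. Consequently,

$$\Psi_0(z)=\frac{\Delta(z)}{\nu^{d_0}(\rho_*-z)^{d_0}\det(Z^{\rm T}CZ)}$$

is analytic in the unit disk, and $\Psi_0(\rho_*)=1$. Since $\det(Z^{\rm T}CZ)\ge1$, both $\Psi_0$ and $\Psi_0L^{-1}$ are uniformly bounded on $|z|=R$.

*Truncation.* Let $\Psi=\Psi_0(2-\Psi_0)$, so that $\Psi(\rho_*)=1$ and $\Psi'(\rho_*)=0$. By the preceding two steps,

$$u(z)=\Psi(z)Hv(z)=\sum_{j\ge1}u_jz^j$$

is analytic throughout the unit disk. Cauchy's estimate gives $\|u_j\|\le M_0R^{-j}\|c\|$ with uniform $M_0$. Since $\Psi$ has real Taylor coefficients, $u_j\in\operatorname{span}\{h_1,\dots,h_j\}$.

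We have $u(\rho_*)=HH^\dagger c$. If $c\in\mathcal R(H)$, then (4.4) also gives $u'(\rho_*)=\nu H^\dagger c$. Truncating either series after $j=k$ leaves an error at most a uniform multiple of $k(\rho_*/R)^k\|c\|$. Since $\rho_*/R<\rho_1$, the theorem follows. ∎

*Proof of Theorems 2.1 and 2.2.* The lower bounds are Theorems 3.6–3.8, whose examples all have diagonal $C$ with entries in $\{1,K^2\}$. Under the assumptions of this section, the error of Method 4.1 is exactly the corresponding distance in Theorem 4.2, and $\|c\|\le\kappa\|b\|$. The one extra product needed for $A^{\rm T}b$ does not affect the limit. Letting $\rho_1\downarrow\rho_*$ gives the upper bounds. The other cases were settled at the start of the section. ∎

### 4.3. Required memory and work.

Each step of Method 4.1 uses one product with $A$, one with $A^{\rm T}$, and two with $C$, provided that $Cy_j$ is stored with $y_j$. No inverse or square root of $C$ is needed. The recurrence has fixed length. Carried out directly, step 3 needs $O(k)$ stored vectors and $O(k^2)$ inner products, as full GMRES does.

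The method needs the spectral bounds defining $\mathcal F$, but neither $d$ nor any null vector. The function $\Psi$ occurs only in the proof.

## 5. Comparison of the factors.

Table 5.1 evaluates the formulas of Theorem 2.1 for $\kappa=3$.

**Table 5.1.** *Optimal asymptotic convergence factors for $\kappa=3$.*

| $K$ | $d=0$ | $1\le d<\infty$ | $d=\infty$ |
|---|---|---|---|
| 1.2 | 0.500 | 0.565 | 0.565 |
| 2 | 0.500 | 0.672 | 0.714 |
| 10 | 0.500 | 0.706 | 0.935 |
| 1000 | 0.500 | 0.707 | 0.999 |

Relative to full row rank, bounded deficiency multiplies the asymptotic number of steps per digit by $\log\rho(\kappa)/\log\rho_*$. By (2.1), this ratio increases strictly from $1$ to $2$ as $K$ increases from $1$ to $\infty$. As $\kappa\to\infty$, it tends to

$$\begin{cases}K,&K\le\sqrt2,\\2\sqrt{1-K^{-2}},&K\ge\sqrt2.\end{cases}$$

For deficiency one, a natural approach uses two successive iterations: one for the null vector of $A^{\rm T}$, and one for the resulting consistent system. Two iterations with factor $\rho(\kappa)$ correspond to an overall factor $\sqrt{\rho(\kappa)}$. Theorem 2.1 shows that this cost is unavoidable in the limit $K\to\infty$, but can be strictly reduced for every finite $K$.

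For unrestricted deficiency, which includes general overdetermined problems with row scaling, no use of $C$ improves the worst-case factor of unpreconditioned CGLS on the class.

## 6. Conclusions.

We determined how far the convergence factor in Theorem 4.8 of [4] extends to matrices without full row rank. With a positive definite $C$ and any fixed positive bound on the deficiency, the optimal worst-case factor over all deterministic and randomized methods is $\rho_*$. CGLS attains it when $K^2\le2-\kappa^{-2}$, and Method 4.1 attains it otherwise. For deterministic methods, violating the other range condition has exactly the same cost when the minimum norm solution is required.

These results are asymptotic. The constants in the upper bounds depend on $\kappa$, $K$, and $d$, and the dimensions of the examples grow with $k$. We have not analyzed Method 4.1 in finite precision. We also leave open whether randomization can improve the factor in Theorem 2.2.

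## REFERENCES

[1] Å. Björck, *Numerical Methods for Least Squares Problems*, SIAM, Philadelphia, 1996.

[2] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

[3] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[4] K. Hayami, J.-F. Yin, and T. Ito, *GMRES methods for least squares problems*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2400–2430.

[5] X. Jiao and Q. Chen, *Approximate generalized inverses with iterative refinement for $\epsilon$-accurate preconditioning of singular systems*, arXiv:2009.01673, 2020.

[6] Y. Liu, A. Milzarek, and F. Roosta, *Obtaining pseudo-inverse solutions with MINRES*, arXiv:2309.17096, 2023.

[7] X. Meng, M. A. Saunders, and M. W. Mahoney, *LSRN: A parallel iterative solver for strongly over- or underdetermined systems*, SIAM J. Sci. Comput., 36 (2014), pp. C95–C118.

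[8] K. Morikuni and K. Hayami, *Convergence of inner-iteration GMRES methods for rank-deficient least squares problems*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 225–250.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[10] I. K. Ozaslan, T. T. Georgiou, and M. R. Jovanović, *Automated algorithm design via Nevanlinna–Pick interpolation*, arXiv:2509.21416, 2025.

[11] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, in Proceedings of AISTATS, 2022; arXiv:2102.11079.

[12] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

[13] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, *Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm*, arXiv:2409.19882, 2024.
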